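# Sharp Degree Thresholds for Decentralized Control of a Monotone Contagion in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent infection spreads among $n$ heterogeneous users on an arbitrary weighted network. A manager selects one of finitely many network-wide options, and each user selects a personal action. We compare the best controller that sees all $n$ states with a mean-field strategy in which the manager sees no user and each user sees no other user. The contagion and the cost are assumed to be monotone and Lipschitz, and each user has a positive chance per step of forgetting its state. No stability condition, convexity, symmetry or graph limit is required.

Suppose that all degrees are at least $d$, at most $D$ users lie two steps from any user, and the effective horizon is $H$. We show that the regret of the mean-field strategy, averaged over the level of external exposure, is
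$$O\Big(\sqrt{\log(nH)/d}+\sqrt D/d\Big).$$
The second term is absent when there are no personal actions. For the usual concave SIS dynamics, the bound holds at each positive exposure level. For horizons of order at least $\log n$, two examples on directed networks show that both thresholds, $d\gg\log(nH)$ and $d\gg\sqrt D$, are necessary in the worst case.

## I. Introduction

Interventions against a disease or a rumor are usually designed on a deterministic model, because the exact Markov chain of a network has $2^n$ states [2], [3]. They are then applied to a random network whose state is largely unobserved. One would like to know how much is lost compared with a controller that solves the exact problem and sees everything.

Arabneydi and Aghdam [1] raised this question for a homogeneous network with finitely many management options. Their infinite-population strategy does not observe the infected users, and their $O(1/\sqrt n)$ guarantee requires the product of the discount factor and a Lipschitz constant of the dynamics to be below one. Such conditions exclude tipping points at long horizons. They left the extension to several sub-populations for future work.

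In the analysis of spreading processes, the node-level mean-field equations are known to be accurate on general networks of large degree [4], [5]. These results concern uncontrolled processes on bounded time intervals.

In control, finite-horizon limits for exchangeable populations are given in [6]. Motte and Pham [7] treat discounted problems with common noise and no stability condition. When the dynamics are expansive, their convergence exponent is of order $1/H$, where $H=1/(1-\beta)$ and $\beta$ is the discount factor. The bound is therefore uninformative for $H\gg\log n$. Mekkaoui and Pham [8] obtain rates of the same type for non-exchangeable populations with a regular continuum limit.

Two results need no limit model. Jackson and Lacker [9] compare centralized and distributed control of diffusions on a finite horizon, under convexity or smallness assumptions. Their agents interact only through the cost, and they name coupled dynamics and common noise as cases that their method does not cover. Zhang, Hong and Wang [10] treat long-run averages for heterogeneous agents coupled through a fixed number of budget constraints.

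This paper shows that for a contagion, monotonicity can replace stability, on any network. The strategy solves the mean-field problem for a slightly overestimated external exposure. Under the assumptions of Section II, its regret is small outside a small set of exposure levels whenever
$$d\gg\log(nH)\qquad\text{and}\qquad d\gg\sqrt D .$$
The horizon may thus be as long as $\exp(o(d))$. The second condition is needed only when the competing controller can target individual users. It holds on every network with $d\gg\sqrt n$, and on spatial networks with $D=O(d)$ and $d\to\infty$. We also prove that neither condition can be weakened in the worst case when $H$ is at least a large multiple of $\log n$.

The proofs use several known ideas:

- monotone coupling [11], and open-loop design against an upper bound on the disturbance in monotone systems [12];
- almost-everywhere differentiability of a monotone value, as in Struwe's monotonicity trick [13];
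- a minimax step in the style of Blackwell [14], applied to a potential built from projections, as in [10];
- layer-by-layer bounds on Gaussian complexity [15]. Gaussian width is also Eldan's criterion for mean-field behavior of Gibbs measures [16].

The main new step is to shadow an arbitrary centralized strategy by a mean-field trajectory, causally and at every node at once, with an error that grows only like $\sqrt{\log H}$.

Section II formulates the problem. Section III proves the regret bound, Section IV proves its sharpness, and Section V concludes.

## II. Problem Formulation

### A. Notational convention

Inequalities between vectors are componentwise, and a scalar added to a vector is added to every component. The norm $\|\cdot\|$ is Euclidean, and $r^+=\max(r,0)$. For $p\in[0,1]$ we write $p(1)=p$ and $p(0)=1-p$. We use three standard facts [17].

**(F1)** If the $\xi_j$ are independent and centered, each with values in an interval of length one, then $\mathbb P(\langle h,\xi\rangle>v)\le\exp(-2v^2/\|h\|^2)$ for $v>0$.

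**(F2)** (Sudakov–Fernique) If centered Gaussian processes satisfy $\mathbb E(X_\alpha-X_{\alpha'})^2\le \mathbb E(Y_\alpha-Y_{\alpha'})^2$ for all indices, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**(F3)** If $S$ is the supremum of a centered Gaussian process with variances at most $r^2$, then $\mathbb E\exp(\lambda(S-\mathbb ES))\le\exp(\lambda^2r^2/2)$. Hence the expected maximum of $N$ such suprema exceeds their largest mean by at most $r\sqrt{2\log N}$.

### B. Model

User $i\in\{1,\dots,n\}$ has state $x^i_t\in\{0,1\}$ at time $t\ge 1$, where $1$ means infected. The initial states are independent, with mean vector $p_1$.

**1) Resources.** The manager selects an option $u_t$ from a finite set $\mathcal U$. User $i$ selects an action $a^i_t$, such as treatment or protection, from a finite set $\mathcal A$. The case $|\mathcal A|=1$ means that there are no personal actions.

**2) Infectious process.** A publicly observed state $z_t$ moves in a finite set $\mathcal Z$ with transition probabilities $\mathbb P(z_{t+1}\mid z_t,u_t)$. Put $e_t=(u_t,z_t)$ and $K=|\mathcal U||\mathcal Z|$.

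**3) Dynamics of users.** For each $e$, the network is a nonnegative $n\times n$ matrix $W(e)$, so the manager may change the topology. Fix $1\le d\le D\le n$ such that, for all $i,e,e'$,
$$\sum_jW_{ij}(e)^2\le \frac1d,\qquad \text{row $i$ of $W(e)W(e')$ has at most $D$ nonzero entries.}\tag{1}$$
If users average over their contacts, $d$ can be taken to be the minimum degree. The choice $D=n$ is always allowed.

Given a level $\theta\in\mathbb R$ of persistent external exposure, the states evolve by
$$y_t=\theta+W(e_t)x_t,\qquad x^i_{t+1}=\mathbb 1\big(\omega^i_t<F_i(x^i_t,a^i_t,y^i_t,e_t)\big).\tag{2}$$
Here $F_i$ takes values in $[0,1]$ and the $\omega^i_t$ are uniform on $[0,1)$. The initial states, the $\omega^i_t$, and the noise driving $z$ are mutually independent.

**4) Per-step cost.** User $i$ carries a burden $\ell_i(x,a)\in[0,1]$. The average burden is $m_t=\frac1n\sum_i\ell_i(x^i_t,a^i_t)$, and the cost is $c(u_t,m_t,z_t)\in[0,1]$.

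Up to the scale of the cost, the model of [1] is the case of identical users with $|\mathcal A|=1$, $W_{ij}=1/n$, $\ell_i(x)=x$ and $\theta=0$. In its notation, $F_i(0,\cdot)=f^0$ and $F_i(1,\cdot)=1-f^1$.

### C. Problem statement

**Assumption 1 (monotonicity).** Each $F_i$ is nondecreasing in $y$, and $c$ is nondecreasing in $m$. For all $a,a',y,e$,
$$F_i(1,a,y,e)\ge F_i(0,a',y,e),\qquad \ell_i(1,a)\ge\ell_i(0,a').$$

**Assumption 2 (forgetting).** For some $\kappa\in(0,\frac12]$ and all $i,a,a',y,e$,
$$F_i(1,a,y,e)-F_i(0,a',y,e)\le1-\kappa .$$

**Assumption 3.** The cost is $k^c$-Lipschitz in $m$. If $|\mathcal A|\ge2$, each $F_i$ is $L$-Lipschitz in $y$.

Assumption 2 holds if the infection probability, or the recovery probability, is always at least $\kappa$. It concerns a single user at frozen exposure and is not a stability condition. The network may have arbitrarily steep feedback and many equilibria.

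For $\beta\in(0,1)$ and $H=1/(1-\beta)$, a strategy $g$ has normalized cost
$$J(g,\theta)=(1-\beta)\,\mathbb E^g\sum_{t\ge1}\beta^{t-1}c(u_t,m_t,z_t).$$

A *centralized* strategy chooses $u_t$ and all the $a^i_t$ from the entire history $(x_{1:t},z_{1:t})$. Let $J^*(\theta)$ be the optimal centralized cost. This is a finite Markov decision problem, so a deterministic strategy attains it.

A *decentralized* strategy chooses $u_t$ from $z_{1:t}$, and $a^i_t$ from $(x^i_{1:t},z_{1:t})$. It may use extra randomness, private or shared, that is independent of the system. Let $J^\circ(\theta)$ be the infimum of its cost, and put $\Delta=J^\circ-J^*$. Both infima can be taken over countably many deterministic strategies, so $\Delta$ is measurable.

**Problem 1.** Construct from the mean-field model a decentralized strategy whose cost is close to $J^*(\theta)$.

**Problem 2.** Determine for which $(n,d,D,H)$ the average loss $\int_0^1\Delta(\theta)\,d\theta$ is small in every model.

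## III. Theoretical results

Assumptions 1–3 are in force throughout. Define
$$\Lambda=\log(3nKH),\qquad \varepsilon=2\sqrt{\Lambda/d},\qquad 
\delta=\frac{2100}{\kappa^5}\Big(\sqrt{\Lambda/d}+\mathbb 1(|\mathcal A|\ge2)\,\frac{L\sqrt D}{d}\Big).$$
We have not optimized the constant. Note that $1/n\le\varepsilon\le\delta$.

Let $T=\lceil H\log (2n)\rceil$, so that $T\le2nH$ and $\beta^T\le1/(2n)$. This gives the following observation.

**(O)** Let $\eta\ge1/n$. Suppose two $[0,1]$-valued cost sequences satisfy $c_t\le c'_t+k^c\eta$ for all $t\le T$, outside an event of probability $1/(2n)$. Then the normalized expected discounted sum of $(c_t)$ exceeds that of $(c_t')$ by at most $(1+k^c)\eta$.

### A. The mean-field problem

A *rule* $\pi$ consists of distributions $\pi^i(\cdot\mid x)$ on $\mathcal A$, one for each user and state. For $p\in[0,1]^n$, put
$$\Phi_i(p,\pi,y,e)=\sum_{x,a}p^i(x)\pi^i(a\mid x)F_i(x,a,y^i,e),\qquad
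\mu(p,\pi)=\frac1n\sum_{i,x,a}p^i(x)\pi^i(a\mid x)\ell_i(x,a).$$

A *plan* $g$ specifies $u_t$ and a rule $\pi_t$ as functions of $z_{1:t}$. It is a decentralized strategy, in which user $i$ privately draws its action from $\pi^i_t(\cdot\mid x^i_t)$. Its mean-field trajectory at level $\theta$ is
$$p_{t+1}=\Phi\big(p_t,\pi_t,\theta+W(e_t)p_t,e_t\big),\tag{3}$$
and its mean-field cost is
$$V(g,\theta)=(1-\beta)\,\mathbb E\sum_{t\ge1}\beta^{t-1}c\big(u_t,\mu(p_t,\pi_t),z_t\big).$$

Let $V(\theta)=\min_gV(g,\theta)$. The minimum exists because plans form a countable product of compact sets, on which the cost is continuous.

By Assumption 1, $\Phi$ is nondecreasing in $p$ and $y$, and $\mu$ is nondecreasing in $p$. By induction, $p_t$ is nondecreasing in $\theta$ for each plan. Hence **$V$ is a nondecreasing function with values in $[0,1]$.**

The first theorem shows that a small margin makes the mean-field prediction safe.

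**Theorem 1.** *Every plan $g$ satisfies $J(g,\theta)\le V(g,\theta+\varepsilon)+(1+k^c)\varepsilon$.*

*Proof.* Under a plan, $z$ is independent of the users' noise, so we condition on its whole path. Let $p_t$ solve (3) at level $\theta+\varepsilon$, and put $\bar y_t=\theta+\varepsilon+W(e_t)p_t$.

Draw independent actions $a^i_t(x)\sim\pi^i_t(\cdot\mid x)$ for $x=0,1$, and let user $i$ play $a^i_t(x^i_t)$. Define virtual users by $v_1=x_1$ and
$$v^i_{t+1}=\mathbb 1\big(\omega^i_t<F_i(v^i_t,a^i_t(v^i_t),\bar y^i_t,e_t)\big).$$
They are independent, and $\mathbb Ev_t=p_t$. By (F1), outside an event of probability $(n+1)T\exp(-8\Lambda)\le1/(2n)$, for all $t\le T$,
$$W(e_t)(v_t-p_t)\le\varepsilon,\qquad \frac1n\sum_i\ell_i(v^i_t,a^i_t(v^i_t))\le\mu(p_t,\pi_t)+\varepsilon .$$

When these inequalities hold, $x_t\le v_t$ implies $y_t\le\bar y_t$, and then $x_{t+1}\le v_{t+1}$. Indeed, a real user and its virtual copy play the same action when their states agree, and Assumption 1 orders their transition probabilities when the states differ. Thus $x_t\le v_t$ and $m_t\le\mu(p_t,\pi_t)+\varepsilon$ for all $t\le T$. Apply (O). ∎

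### B. Shadowing a centralized strategy

We next show that full observation is worth no more than a small reduction of $\theta$. With personal actions, a centralized controller has $|\mathcal A|^n$ choices at each step, too many for a union bound. We instead construct a small set of test vectors that is preserved by the one-user Bellman operator.

Assume $|\mathcal A|\ge2$ until Theorem 2. Put $\gamma=\exp(-\kappa/4)$ and $\sigma=(1-\kappa)/\gamma$. Since $\kappa\le\frac12$,
$$1-\gamma\ge\kappa/5,\qquad1-\sigma\ge\kappa/2,\qquad\sigma\sqrt{1+\kappa}\le\gamma.\tag{4}$$
Let $\mathcal Y_e=\{\theta+W(e)x:x\in\{0,1\}^n\}$. For $h\in\mathbb R^n_{\ge0}$ and $s\ge0$, define
$$b_j(x)=\min_{a}\Big\{\gamma^{-1}h_jF_j(x,a,y^j,e)+\frac sn\ell_j(x,a)\Big\},\qquad B_j(h,s,y,e)=b_j(1)-b_j(0).$$

Each $b_j(x)$ is piecewise linear in $h_j$ and in $s$. It is also nondecreasing and $\gamma^{-1}Lh_j$-Lipschitz in $y^j$. Comparing slopes for $x=1$ and $x=0$ gives:

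- **(B1)** $B_j$ has slopes in $[0,\sigma]$ as a function of $h_j$, and in $[0,1/n]$ as a function of $s$.
- **(B2)** $B_j$ is $\gamma^{-1}Lh_j$-Lipschitz in $y^j$.
- **(B3)** The vector $\bar b_s=B(0,s,y,e)$ does not depend on $(y,e)$, and its entries lie in $[0,s/n]$.

Let $\mathcal S=\{0,\frac{\kappa}{2n},\frac{2\kappa}{2n},\dots,\frac\kappa2\}$. Let $\mathcal R$ consist of the zero vector and the rows of all the matrices $W(e)$. Set $\mathcal C_0=\operatorname{conv}\mathcal R$ and
$$\mathcal C_{k+1}=\operatorname{conv}\Big(\mathcal R\cup\bigcup_{e,\;s\in\mathcal S}\{B(h,s,y,e):h\in\mathcal C_k,\ y\in\mathcal Y_e\}\Big).$$
These are compact convex subsets of $\mathbb R^n_{\ge0}$. They lie in the ball of radius $1/\sqrt d$, by induction and the estimate $\|B\|\le\sigma\|h\|+\kappa/(2\sqrt n)$. Define
$$\Psi_k(\xi)=\max_{h\in\mathcal C_k}\langle h,\xi\rangle\ge0 .$$

**Lemma 1.** *Fix $q\in[0,1]^n$, $x\in\{0,1\}^n$, $a\in\mathcal A^n$, $e$ and $y\in\mathcal Y_e$. Put $\bar x^j=F_j(x^j,a^j,y^j,e)$ and $m=\frac1n\sum_j\ell_j(x^j,a^j)$. For each $k\ge0$ there is a rule $\pi$ such that*
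$$\gamma^{-1}\Psi_k\big(\Phi(q,\pi,y,e)-\bar x\big)+\frac\kappa2\big(\mu(q,\pi)-m\big)^+\le\Psi_{k+1}(q-x)+\frac\kappa{2n}.\tag{5}$$

*Proof.* The left side is the maximum, over $(h,s)\in\mathcal C_k\times[0,\kappa/2]$, of
$$\Xi(\pi;h,s)=\gamma^{-1}\langle h,\Phi(q,\pi,y,e)-\bar x\rangle+s\,(\mu(q,\pi)-m).$$
This function is affine in $\pi$ and linear in $(h,s)$, and both domains are compact and convex. By the minimax theorem, it suffices to bound $\min_\pi\Xi$ for fixed $(h,s)$.

That minimization separates over users and states. Also, $\gamma^{-1}\langle h,\bar x\rangle+sm\ge\sum_jb_j(x^j)$. Hence
$$\min_\pi\Xi\le\sum_j\big(q^j(0)b_j(0)+q^j(1)b_j(1)-b_j(x^j)\big)=\langle B(h,s,y,e),\,q-x\rangle .$$
By (B1), rounding $s$ to $\mathcal S$ changes the last expression by at most $\kappa/(2n)$. After rounding, $B(h,s,y,e)\in\mathcal C_{k+1}$. ∎

The next lemma shows that noise is nearly invisible to the test vectors, uniformly in $k$.

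**Lemma 2.** *For a standard Gaussian vector $\zeta\in\mathbb R^n$ and every $k$,*
$$\mathbb E\Psi_k(\zeta)\le w:=50\kappa^{-5/2}\,\frac{L\sqrt D}{d}+10\kappa^{-1}\sqrt{\Lambda/d}.$$

*Proof.* Put $\Gamma=\sqrt D/d$ and $M=L/((1-\kappa)\sqrt\kappa)$. For $r\ge0$, let $G_1,\dots,G_n$ be independent centered Gaussian fields on $\mathbb R^r$, with covariance $\exp(-M^2\|\alpha-\alpha'\|^2/2)$ between points $\alpha$ and $\alpha'$. For $r=0$ they are standard normal variables. For compact $\mathcal C\subset\mathbb R^n_{\ge0}$, define
$$w_r(\mathcal C)=\max_{e_1,\dots,e_r}\ \mathbb E\sup\Big\{\sum_jh_jG_j(y_1^j,\dots,y_r^j):\ h\in\mathcal C,\ y_l\in\mathcal Y_{e_l}\Big\}.$$
Then $w_0(\mathcal C_k)=\mathbb E\Psi_k(\zeta)$. The functional $w_r$ is nonnegative, unchanged by taking convex hulls, and subadditive under sums of sets. The proof has three steps.

*Step 1: single vectors.* Fix $h$. Since $2(1-\exp(-v/2))\le v$, fact (F2) lets us compare with the process $M\sum_{j,l}h_j\zeta_{jl}y^j_l$, where the $\zeta_{jl}$ are independent standard normal variables. This yields
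$$w_r(\{h\})\le rM\max_e\mathbb E\max_{x\in\{0,1\}^n}\sum_jh_j\zeta_j(W(e)x)_j\le rM\max_e\sum_i\Big(\sum_jh_j^2W_{ji}(e)^2\Big)^{1/2}.$$
If the last sum over $i$ has at most $N$ nonzero terms, then by Cauchy–Schwarz and (1) it is at most $\sqrt N\|h\|/\sqrt d$.

For $h\in\mathcal R$ we have $N\le D$ and $\|h\|\le1/\sqrt d$. For $h=\bar b_s$ we have $N\le n$ and $\|h\|\le1/\sqrt n$. As $D\ge d$, in both cases
$$w_r(\{h\})\le rM\Gamma.\tag{6}$$

*Step 2: one Bellman step contracts.* Fix $e$ and $s$, and let $\tilde B=B-\bar b_s$. We claim that
$$w_r\big(\{\tilde B(h,s,y,e):h\in\mathcal C,\ y\in\mathcal Y_e\}\big)\le\gamma\, w_{r+1}(\mathcal C).\tag{7}$$
To prove this, we apply (F2) to the two processes
$$\sum_j\tilde B_j(h,s,y,e)\,G_j(y^j_1,\dots,y^j_r)\qquad\text{and}\qquad\gamma\sum_jh_j\,G_j(y^j_1,\dots,y^j_r,y^j),$$
indexed by $(h,y,y_1,\dots,y_r)$.

It suffices to compare their increments for one $j$, which we drop from the notation. Let $\phi,\phi'$ be the values of $\tilde B_j$ at $(h,y)$ and $(h',y')$. Let $\rho_0\in[0,1]$ be the covariance arising from the first $r$ arguments, and put $\rho=\exp(-M^2(y-y')^2/2)$. We need
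$$\phi^2+\phi'^2-2\rho_0\phi\phi'\le\gamma^2\,(h^2+h'^2-2\rho_0\rho\, hh').$$
This inequality is affine in $\rho_0$. It holds at $\rho_0=0$, because $0\le\phi\le\sigma h$ and $0\le\phi'\le\sigma h'$.

For $\rho_0=1$, assume $h\ge h'$ and put $\tau=\min(1,L|y-y'|/(1-\kappa))$. By (B1) and (B2),
$$|\phi-\phi'|\le\sigma(h-h'+\tau h').$$
We have $\rho+\tau-1\le\rho\tau$. Moreover $\rho^{-2}\ge1+\tau^2/\kappa$, which gives $\rho\tau\le\sqrt{\kappa(1-\rho^2)}$. Therefore
$$h-h'+\tau h'\le(h-\rho h')+\sqrt\kappa\,\sqrt{1-\rho^2}\,h'\le\sqrt{1+\kappa}\,\sqrt{h^2+h'^2-2\rho hh'},$$
by Cauchy–Schwarz. Together with (4), this proves (7).

*Step 3: iteration.* The set $\mathcal C_{k+1}$ is the convex hull of a union of at most $4nK$ sets, each within the ball of radius $1/\sqrt d$. Note that $\sqrt{2\log(4nK)/d}\le\varepsilon$. By (F3), (6) and (7),
$$w_r(\mathcal C_{k+1})\le\gamma\, w_{r+1}(\mathcal C_k)+rM\Gamma+\varepsilon,\qquad w_r(\mathcal C_0)\le rM\Gamma+\varepsilon .$$
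Hence
$$w_0(\mathcal C_k)\le\sum_{r\ge0}\gamma^r(rM\Gamma+\varepsilon)\le\frac{25M\Gamma}{\kappa^2}+\frac{5\varepsilon}\kappa\le w. \qquad ∎$$

**Theorem 2.** *For every finite $\mathcal A$ and every $\theta$,*
$$J^*(\theta)\ge V(\theta-\delta)-(1+k^c)\delta .$$

*Proof.* Run an optimal deterministic centralized strategy at level $\theta$. We will choose rules $\pi_t$ as functions of $(x_{1:t},z_{1:t})$. Let $p_t$ solve (3) at level $\theta-\delta$, driven by these rules and the realized $e_t$.

If $x_1$ and all the $\omega^i_t$ are fixed, then $x_t$ is a function of $z_{1:t}$. So $(u_t,\pi_t)$ is a plan, and the noise driving $z$ keeps its law. Averaging over $x_1$ and $\omega$ gives
$$(1-\beta)\,\mathbb E\sum_t\beta^{t-1}c(u_t,\mu(p_t,\pi_t),z_t)\ge V(\theta-\delta).$$
By (O), it remains to arrange that, outside an event of probability $1/(2n)$,
$$\mu(p_t,\pi_t)\le m_t+\delta\qquad(t\le T).\tag{8}$$

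*Case 1: $|\mathcal A|\ge2$.* Let $\bar x_1=p_1$ and $\bar x^j_{t+1}=F_j(x^j_t,a^j_t,y^j_t,e_t)$. Define an auxiliary trajectory, driven by the true exposures, by
$$q_1=p_1,\qquad q_{t+1}=\Phi(q_t,\pi_t,y_t,e_t).$$
For $t\le T$, let $\pi_t$ be given by Lemma 1 applied to $(q_t,x_t,a_t,e_t,y_t)$ with $k=T-t$. Later rules are arbitrary. Put
$$E_t=\Psi_{T+1-t}(q_t-x_t),\qquad N_t=\Psi_{T+1-t}(\bar x_t-x_t).$$
Then $E_1=N_1$. By (5) and the subadditivity of $\Psi_k$,
$$E_{t+1}\le\gamma\Big(E_t+\frac\kappa{2n}\Big)+N_{t+1},\qquad\mu(q_t,\pi_t)-m_t\le\frac{2E_t}\kappa+\frac1n.\tag{9}$$

Given the past, the coordinates of $\bar x_t-x_t$ are independent, centered and in $[-1,1]$. Each is dominated in convex order by a random sign, and hence by $2\zeta_j$. Since $\exp(\lambda\Psi_k)$ is convex for $\lambda>0$, Lemma 2 and (F3) give
$$\mathbb E\exp(\lambda N_t)\le\exp(2\lambda w+2\lambda^2/d).$$
It follows that $\mathbb P(N_t>2w+5\sqrt{\Lambda/d})\le\exp(-3\Lambda)$. So, outside an event of probability $1/(2n)$, for all $t\le T$,
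$$N_t\le\eta:=100\kappa^{-5/2}\big(L\sqrt D/d+\sqrt{\Lambda/d}\big).$$
When this holds, (9) and (4) imply
$$E_t\le10\eta/\kappa\le\delta,\qquad \mu(q_t,\pi_t)-m_t\le21\eta/\kappa^2\le\delta .$$

Every $\mathcal C_k$ contains the rows of $W(e_t)$, so $W(e_t)(q_t-x_t)\le\delta$. If $p_t\le q_t$, then $\theta-\delta+W(e_t)p_t\le y_t$, and hence $p_{t+1}\le q_{t+1}$. Thus $p_t\le q_t$ for all $t\le T$, and (8) follows.

*Case 2: $|\mathcal A|=1$.* Suppress the action and put $\underline y_t=\theta-\delta+W(e_t)p_t$. Define $v_1=x_1$ and
$$v^j_{t+1}=\mathbb 1\big(\omega^j_t<F_j(v^j_t,\underline y^j_t,e_t)\big).$$
Let $\xi_1=p_1-v_1$ and $\xi^j_{t+1}=F_j(v^j_t,\underline y^j_t,e_t)-v^j_{t+1}$. Set
$$\alpha^j_t=F_j(1,\underline y^j_t,e_t)-F_j(0,\underline y^j_t,e_t)\in[0,1-\kappa].$$
Then
$$p^j_t-v^j_t=\sum_{s\le t}\alpha^j_s\cdots\alpha^j_{t-1}\,\xi^j_s .$$

Take the inner product with a row of $W(e_t)$, or with the vector $\big((\ell_j(1)-\ell_j(0))/n\big)_j$. The term with $s=t-k$ has the form $\langle h,\xi_s\rangle$, where $\|h\|\le(1-\kappa)^k/\sqrt d$. The vector $h$ is determined by the history up to time $s-1$ and the word $e_{s:t}$, which has $K^{k+1}$ possible values.

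For each fixed word, (F1) applied conditionally on that history shows that the term exceeds $(1-\kappa)^k\sqrt{2(k+1)\Lambda/d}$ with probability at most $\exp(-4(k+1)\Lambda)$. The total probability of these events is at most
$$(n+1)T\sum_{k\ge0}\big(K\exp(-4\Lambda)\big)^{k+1}\le\frac1{2n}.$$

By Jensen's inequality, $\sum_k(1-\kappa)^k\sqrt{k+1}\le\kappa^{-3/2}$. So, outside these events, for all $t\le T$,
$$W(e_t)(p_t-v_t)\le\delta,\qquad \mu(p_t,\pi_t)\le\frac1n\sum_j\ell_j(v^j_t)+\delta .$$
If $v_t\le x_t$, the first inequality gives $\underline y_t\le y_t$, and hence $v_{t+1}\le x_{t+1}$. So $v_t\le x_t$ for all $t\le T$, and the second inequality gives (8). ∎

### C. The regret bound

We can now solve Problem 1.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\tilde g_\theta$ be an optimal mean-field plan for the level $\theta+\varepsilon$. Then $J(\tilde g_\theta,\theta)$, $J^\circ(\theta)$, $J^*(\theta)$ and $V(\theta)$ all lie in an interval of length*
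$$R(\theta)=V(\theta+\delta)-V(\theta-\delta)+2(1+k^c)\delta .$$
*Moreover,*
$$\int_0^1R(\theta)\,d\theta\le(4+2k^c)\,\delta.\tag{10}$$

*Proof.* Theorems 1 and 2 give
$$V(\theta-\delta)-(1+k^c)\delta\le J^*(\theta)\le J^\circ(\theta)\le J(\tilde g_\theta,\theta)\le V(\theta+\varepsilon)+(1+k^c)\varepsilon .$$
Since $V$ is nondecreasing and $\varepsilon\le\delta$, the first claim follows. For the second,
$$\int_0^1\big(V(\theta+\delta)-V(\theta-\delta)\big)d\theta=\int_{1-\delta}^{1+\delta}V-\int_{-\delta}^{\delta}V\le2\delta. \qquad ∎$$

**Remark 1.** For every $\eta>0$, the regret is at most $(4+2k^c)\delta/\eta$ for all $\theta\in[0,1]$ outside a set of measure $\eta$. The network may amplify fluctuations enormously. But the optimal value is monotone and bounded, so it can be very sensitive only at few exposure levels.

**Corollary 1.** *Consider the homogeneous model of [1] with external exposure $\theta$, under Assumptions 1–3. For every fixed $\beta\in(0,1)$ and almost every $\theta$,*
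$$J(\tilde g_\theta,\theta)-J^*(\theta)=O\big(\sqrt{\log n/n}\big).$$
*The transition probabilities need not satisfy any stability condition, or even be continuous.*

*Proof.* Here $d=n$ and $|\mathcal A|=1$. All coordinates of (3) coincide, so $V$ does not depend on $n$. Being monotone, $V$ is differentiable almost everywhere, and $R(\theta)=O(\delta)$ at each point of differentiability. ∎

For ordinary SIS dynamics there are no exceptional positive levels.

**Corollary 2.** *In addition to Assumptions 1–3, suppose that for all $i,a,a',e$ the functions*
$$F_i(0,a,y,e)/y\qquad\text{and}\qquad F_i(1,a,y,e)-F_i(0,a',y,e)$$
*are nonincreasing in $y>0$. Then, for every $\theta\ge2\delta$,*
$$R(\theta)\le\big(2+2k^c+4k^c/\theta\big)\,\delta .$$

This covers every model in which the infection probability is concave in $y\ge0$ and recovery does not depend on exposure.

*Proof.* Fix a plan. Let $p_t,p'_t$ be its trajectories at levels $\theta-\delta$ and $\theta+\delta$, and put $\lambda=(\theta+\delta)/(\theta-\delta)$. We can write $\Phi_i=f(y^i)+p^i\alpha(y^i)$, where $f(y)/y$ and $\alpha(y)\ge0$ are nonincreasing.

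If $p_t\le p'_t\le\lambda p_t$, the mean-field exposures satisfy $y\le y'\le\lambda y$. Hence $p_{t+1}\le p'_{t+1}\le\lambda p_{t+1}$. By induction, the mean-field burdens differ by at most $\lambda-1\le4\delta/\theta$ at all times. Therefore $V(\theta+\delta)-V(\theta-\delta)\le4k^c\delta/\theta$. ∎

## IV. Sharpness: two social network examples

We now show that both terms in $\delta$ are losses that no decentralized strategy can avoid. In the examples, each user averages over between $d$ and $2d$ contacts. Assumptions 1–3 hold with
$$\kappa=\tfrac12,\qquad L=8,\qquad k^c=1,\qquad K\le6.\tag{11}$$
The parameters $d$ and $D$ are integers.

### Example 1: targeting the contacts of influential users

Let $d\le D\le n/3$ and $\beta\ge\frac12$. Put
$$Q=\min(d,\lfloor D/d\rfloor),\qquad \nu=\lceil d/Q\rceil .$$

A *unit* consists of $Q$ communities of $d$ members each, $\nu$ influencers for each community, and $Qd$ readers. The manager has a single option, and $z_t$ runs through the cycle $1,2,3$ starting from $z_1=1$. The action $a=1$ means treatment and $a=0$ means none. The cost is $c=m$, and the remaining data are as follows.

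| User | Contacts | $F$ at $z=1$ | $F$ at $z=2$ | $F$ at $z=3$ | $\ell$ |
|---|---|---|---|---|---|
| member | own community | $x(1-a)/2$ | $0$ | $1$ | $\beta^3xa/32$ |
| influencer | its community | $\frac14+\frac x2$ | $\frac x2+(1-x)\min(\frac{y^+}4,\frac12)$ | $\frac12$ | $0$ |
| reader | all influencers of the unit | $0$ | $0$ | $\min(\frac{y^+}2,1)$ | $x$ |

Initially, members are infected, readers are healthy, and the influencers' states are fair coins.

A unit has at most $3Qd\le n$ users, and (1) holds because $d\le Q\nu$ and $Qd\le D$. Take as many disjoint units as fit. Any remaining user has $F=\ell=0$ and some community as its contacts. At least $n/6$ users are members.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that $\Delta(\theta)\ge c_0\min(1,\sqrt D/d)$ for all $\theta\in[0,1]$.*

*Proof.* For these $\theta$, the truncations in the table are inactive. Whenever $z_t=1$, all members are infected and the influencers' states are fresh fair coins. For a member $l$, let $S^l_t=\sum_j(1-2x^j_t)$, summed over the $\nu$ influencers of its community.

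Treating $l$ at such a time lowers the expected exposure of each of these influencers at time $t+1$ by $1/(2d)$. Independently, influencer $j$ is healthy at time $t+1$ with conditional probability $\frac34-\frac12x^j_t$. So the treatment lowers the conditional expected number of infected readers at time $t+3$ by
$$Qd\cdot\frac12\cdot\frac1{Q\nu}\cdot\frac14\cdot\frac1{2d}\sum_j\Big(\frac34-\frac{x^j_t}2\Big)=\frac1{32}+\frac{S^l_t}{64\nu}.$$
These effects are additive over members. After discounting, the term $1/32$ exactly cancels the price of the treatment.

Let $J_0$ be the cost of never treating. Then every strategy satisfies
$$J\ge J_0-\frac{1-\beta}{64n\nu}\sum_{t:\,z_t=1}\beta^{t+2}\sum_l\mathbb E[a^l_tS^l_t],$$
with equality if no one is treated at other times.

Under a decentralized strategy, $a^l_t$ is independent of $S^l_t$, so $J^\circ\ge J_0$. A centralized controller can treat exactly when $S^l_t>0$. Since $\mathbb E(S^l_t)^2=\nu$ and $\mathbb E(S^l_t)^4\le3\nu^2$, Hölder's inequality gives $\mathbb E(S^l_t)^+\ge\frac12\sqrt{\nu/3}$. Also,
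$$(1-\beta)\sum_{t:\,z_t=1}\beta^{t+2}=\frac{\beta^3}{1+\beta+\beta^2}\ge\frac1{14}.$$
Thus $\Delta(\theta)$ is at least an absolute constant times $\nu^{-1/2}$. Finally, $\nu\le\max(2,4d^2/D)$. ∎

### Example 2: waiting for a well-informed community

Let $n\ge16d$, and let $k\ge2$ be the largest integer with $2^{k+1}d\le n/2$. There is a community of $d$ users for each binary word of length at most $k$, so the communities form a tree. The other users, a fraction $\varrho\ge\frac12$ of the population, are readers. Everyone is initially infected, and there are no personal actions.

The options are $0$, $1$ and $\star$. The state $z$ starts at $0$ and moves permanently to $1$ after $\star$ is chosen. The contacts are as follows:

- When $z=0$ and $u\in\{0,1\}$, a non-leaf community $v$ listens to its child $vu$.
- In all other cases, a community listens to itself.
- Readers always listen to the root.

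Thus (1) holds with $D=d$.

Let $\chi(r)=\min(1,8r^+)$. A user whose contacts have healthy fraction $s$ has exposure $\theta+1-s$. Regardless of its own state, it is healthy at the next step with probability

- $\frac12$, if it belongs to a leaf;
- $\chi(s-\theta-\frac12)$, if it belongs to the parent of a leaf;
- $\chi(s-\theta)$, otherwise.

Readers have burden $x$, and all other users have burden $1$. The cost is $1$ when $z=0$, and $m$ when $z=1$.

**Proposition 2.** *There are absolute constants $c_0,C_0>0$ such that, if $d\ge C_0$ and $H\ge C_0\log n$, then*
$$\Delta(\theta)\ge\frac17\qquad\text{for}\qquad0\le\theta\le c_0\min\Big(1,\sqrt{\log(nH/d)/d}\Big).$$

*Proof.* Consider first a decentralized strategy. After conditioning on its randomization, the options form a fixed sequence. If $\star$ never occurs, the cost is $1$.

Otherwise, trace the contacts of the root backward from the first occurrence of $\star$. This fixed chain begins either at a fully infected community at time $1$, or at a leaf whose states are fair coins. With probability at least $\frac12$, it therefore begins at a leaf with healthy fraction at most $\frac12$ or at a fully infected community. In that event, every later community in the chain is fully infected, the root stays so forever, and the cost is always $1$. Hence
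$$J^\circ\ge1-\varrho/2 .$$

We now construct a centralized strategy. By Stirling's formula, there is an absolute constant $C_1$ such that
$$\mathbb P\big(\mathrm{Bin}(d,\tfrac12)\ge(\tfrac12+2\eta)d\big)\ge C_1^{-1}\exp(-C_1d\eta^2)\qquad(0\le\eta\le\tfrac1{16}).$$
Take $\eta=\min\big(\frac1{16},\sqrt{\log(nH/d)/(2C_1d)}\big)$ and $\theta\in[0,\eta]$. For large $C_0$ we have $\eta d\ge5$.

Between times $2$ and $H/100$, the leaves provide at least $nH/(1600d)$ independent samples. Each has healthy fraction at least $\frac12+2\eta$ with probability at least $C_1^{-1}(nH/d)^{-1/2}$. For large $C_0$, such a leaf appears with probability at least $0.95$.

The manager plays $0$ until the first time $t$ at which this happens. It then plays the letters of that leaf's word in reverse order, followed by $\star$.

Let $s_0$ be the leaf's healthy fraction minus $\frac12$. For $i\ge1$, let $s_i$ be the healthy fraction at time $t+i$ of its $i$-th ancestor, taken to be the root when $i\ge k$. Put $r_i=\min(1,2^{i+1}\eta)$, so that $s_0\ge r_0$.

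If $s_i\ge r_i$, each user of the next community is healthy with probability at least $\min(1,4r_i)$. If this minimum is $1$, then $s_{i+1}=1$. Otherwise, the Chernoff bound gives
$$\mathbb P(s_{i+1}<r_{i+1})\le\exp(-r_id/2)=\exp(-2^i\eta d).$$
These failure probabilities sum to less than $0.05$.

So, with probability at least $0.9$, we have $z=1$ and all readers are healthy from time $H/100+\log_2n+2$ onward. For large $C_0$, those times carry discount weight at least $0.9$. Therefore $J^*\le1-0.81\varrho$, and $\Delta(\theta)\ge0.31\varrho>\frac17$. ∎

Proposition 2 also shows that the exceptional exposure levels in Theorem 3 cannot be removed in general. Together, the two examples solve Problem 2 for horizons of order at least $\log n$.

**Theorem 4.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $C_0\le d\le D\le n/16$ and $H\ge C_0\log n$. Consider all models with these parameters that satisfy Assumptions 1–3 with the constants (11). Let $\Delta_{\max}$ be the supremum of $\int_0^1\Delta(\theta)\,d\theta$ over these models. Then*
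$$c\min\Big\{1,\sqrt{\tfrac{\log(nH/d)}d}+\tfrac{\sqrt D}d\Big\}\le\Delta_{\max}\le C\min\Big\{1,\sqrt{\tfrac{\log(nH)}d}+\tfrac{\sqrt D}d\Big\}.$$
*For models without personal actions, the same bounds hold with the term $\sqrt D/d$ deleted.*

*Consequently, along any sequence of such parameters, $\Delta_{\max}\to0$ if and only if $d/\log(nH)\to\infty$ and $d/\sqrt D\to\infty$. Without personal actions, the first condition alone is necessary and sufficient.*

*Proof.* The upper bounds follow from (10) and $\Delta\le1$. The lower bounds follow from Propositions 1 and 2.

For the equivalence, note that $nH/d\ge16$. So $\log(nH/d)/d\to0$ forces $d\to\infty$, and hence $\log(nH)/d\to0$. ∎

The two bounds in Theorem 4 have the same order whenever $d\le(nH)^{0.99}$.

## V. Conclusions

For a monotone contagion satisfying Assumptions 1–3, a mean-field plan with a small safety margin competes with full-state centralized control on any network of sufficiently large degree. The guarantee needs no stability condition and covers horizons up to $\exp(o(d))$. It holds on average over the external exposure, and at each positive level for concave SIS dynamics. Against network-wide feedback, the worst-case degree threshold is $\log(nH)$. Against individual targeting there is a second threshold, $\sqrt D$, which is of order $\sqrt n$ when nothing is known about two-step neighborhoods.

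Three questions remain. The lower bounds use directed networks in which some users have a large audience, so undirected networks may admit smaller thresholds. The bounds grow with $\log H$ and do not cover the long-run average cost. Finally, the complexity of computing the optimal plan on a heterogeneous network has not been addressed.

## References

[1] J. Arabneydi and A. G. Aghdam, "A mean-field team approach to minimize the spread of infection in a network," *Proc. American Control Conference*, 2019. arXiv:2012.00232.

[2] P. Van Mieghem, J. Omic and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Networking*, vol. 17, 2009.

[3] C. Nowzari, V. M. Preciado and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," *IEEE Control Systems Magazine*, vol. 36, 2016.

[4] A. Sridhar and S. Kar, "Mean-field approximations for stochastic population processes with heterogeneous interactions," arXiv:2101.09644.

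[5] I. Horváth and D. Keliger, "Accuracy criterion for mean field approximations of Markov processes on hypergraphs," *Physica A*, 2023.

[6] N. Gast, B. Gaujal and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[7] M. Motte and H. Pham, "Quantitative propagation of chaos for mean field Markov decision process with common noise," arXiv:2207.12738.

[8] S. Mekkaoui and H. Pham, "Non-exchangeable mean field Markov decision processes with common noise: From Bellman equation to quantitative propagation of chaos," arXiv:2603.00009.

[9] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901.

[10] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

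[11] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[12] S. Sadraddini and C. Belta, "Safety control of monotone systems with bounded uncertainties," arXiv:1603.07419.

[13] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Mathematica*, vol. 160, 1988.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, 1956.

[15] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Machine Learning Research*, vol. 3, 2002.

[16] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geometric and Functional Analysis*, vol. 28, 2018.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
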